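# A Comparison Principle for Stable Irregular Dynamics in Inhibitory Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahnke, Memmesheimer and Timme showed that irregular spiking in finite networks with delayed inhibition is stable. Here we derive their theorem from one linear equation for the integrated currents of two trajectories. We consider leaky oscillatory neurons and generic trajectories on which every neuron stays active. For any connectivity, small perturbations that keep the order of events do not grow, and periodic orbits are stable. If some neuron has a directed path to all others, such perturbations decay exponentially, up to a common time shift. In that case, under a weaker form of the Poisson hypothesis of the original work, almost every such trajectory is stable and converges to a periodic orbit. The statistical hypothesis remains an assumption.

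---

Sparse networks of spiking neurons can fire so irregularly that their activity looks random [1]. With purely inhibitory coupling this need not indicate chaos, as first suggested by work on global coupling [2] and by simulations of diluted networks [3]. Jahnke, Memmesheimer and Timme [4,5] established stability for arbitrary connectivity with delays. They transform to phase variables [6], follow the perturbation event by event, and show that each reception averages two earlier phase shifts. For exponential decay they track one shift through the graph, estimating its weight over all intervening events. Related analyses cover the synchronous state [7] and periodic spike patterns [8].

In this Letter, we replace this bookkeeping by a comparison principle. Adding the accumulated resets and inhibitory pulses to the membrane potential gives a continuous, increasing variable. As long as the order of events is kept, the difference of this variable between two trajectories obeys a linear equation with sources of one sign. Discarding the sources gives stability. Keeping one source per connection gives exponential decay, provided that some neuron reaches all others. No transfer functions or products of event-dependent weights are needed. We then use the temporal margins of Ref. [4] to control the order of events.

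Several ingredients are familiar. Comparison principles are standard for cooperative systems [9], shrinking an enclosing interval along paths is standard for consensus with delays [10], and the spike response model treats resets like inputs [11]. Contraction of inverse cumulative profiles was recently proved for a mean-field equation of noisy inhibitory neurons [12]. The proof below uses no result from these works.

Consider the model of Ref. [4], with $N$ neurons whose potentials obey

$$
\frac{dV_i}{dt}=f_i(V_i)+\sum_{j,k}\varepsilon_{ij}\,\delta(t-t_{j,k}-\tau_{ij}).\tag{1}
$$

The couplings are $\varepsilon_{ij}\le0$, the delays satisfy $0<\tau_{ij}\le\tau$, and $t_{j,k}$ is the time of the $k$th spike of neuron $j$. On reaching its threshold $\theta_i>0$, neuron $i$ fires and is reset to $0$. Each $f_i$ is smooth, with $f_i>0$ and $f_i'<0$ on $(-\infty,\theta_i]$. We call the network *rooted* if some neuron has a directed path to every other. Strongly connected networks are rooted.

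An *event* is the sending or the reception of a spike, with simultaneous receptions of one spike counted once. Fix a reference trajectory for $t>0$, with finitely many earlier spikes and with events at $t_1<t_2<\cdots$, and put $t_0=0$. As in Ref. [4], it is *generic*, meaning that no two events coincide, and *active*, meaning that for some $T$ each neuron fires in every interval $[t,t+T)$.

The state is described by a *schedule*. This lists the times of the pending receptions and, for each neuron, the time at which it would fire without further input. Let $\sigma_n$ be the vector of waiting times until these scheduled events, taken just after event $n$. The entry of neuron $i$ is $\int_{V_i}^{\theta_i}dV/f_i(V)$, the distance of its phase from threshold.

At a time $s_0\in(t_n,t_{n+1})$ we perturb the phases and the sending times of the spikes in transit, so that the scheduled times are delayed by amounts in

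$$
[\Delta_{\rm mn},\Delta_{\rm mx}]\subset(-h,h),\qquad w_0:=\Delta_{\rm mx}-\Delta_{\rm mn}.
$$

Here $h\le T/2$ is small enough that $[s_0-h,s_0+h]\subset(t_n,t_{n+1})$. Spikes already delivered have no further effect, and we assign them the shift $\Delta_{\rm mn}$. No event is moved across $s_0$. Tildes denote perturbed quantities and $\|\cdot\|$ is the maximum norm.

We first prove two statements. They hold for all events $p>n$ up to which the perturbed trajectory keeps the order of events.

**(i)** *For any connectivity, every spike time is shifted by an amount in $[\Delta_{\rm mn},\Delta_{\rm mx}]$, and $\|\tilde\sigma_p-\sigma_p\|\le Cw_0$.*

**(ii)** *In a rooted network,*

$$
\|\tilde\sigma_p-\sigma_p\|\le Cw_0\,q^{\,p-n}\qquad\text{with }0<q<1.\tag{2}
$$

*If the order is kept forever, the spike time shifts converge exponentially to a common value.*

The constants $C\ge1$ and $q$ depend on the network and the reference trajectory, but not on $s_0$ or the perturbation.

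Let $k_i(t)$ count the spikes of neuron $i$ up to and including time $t$. Define its *charge* by

$$
Q_i=V_i+K_i,\qquad K_i(t)=\theta_i k_i(t)+\sum_j|\varepsilon_{ij}|\,k_j(t-\tau_{ij}).\tag{3}
$$

The jumps of $K_i$ cancel those of $V_i$. Thus $Q_i$ is continuous, with $\dot Q_i=f_i(V_i)\ge f_i(\theta_i)>0$ between events. We may therefore define a continuous *lag* $\Delta_i(t)$, for $t\ge s_0$, by

$$
\tilde Q_i(t)=Q_i\big(t-\Delta_i(t)\big).
$$

Its initial value is the shift applied to neuron $i$.

A neuron fires when its charge reaches $\theta_i+K_i$, and $K_i$ is nondecreasing and determined by which events have occurred. While the order is kept, both copies of a neuron therefore send their $k$th spike on reaching the same charge. Hence

$$
\tilde k_i(t)=k_i\big(t-\Delta_i(t)\big).\tag{4}
$$

In particular, the lag at a spike equals the shift of that spike.

Both copies also receive the same pulses between corresponding resets. These pulses are bounded in number, because on the reference trajectory they arrive within a time $T$, and no neuron fires faster than its free rate. So all potentials stay in a compact range, independent of the perturbation, on which

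$$
0<f_{\rm mn}\le f_i\le f_{\rm mx},\qquad 0<\gamma\le-f_i'\le\Gamma .
$$

Now compare the perturbed trajectory with the reference delayed by a constant $a\in(-h,h)$. Put

$$
D_i(t)=Q_i(t-a)-\tilde Q_i(t),\qquad E_i(t)=k_i(t-a)-\tilde k_i(t).
$$

For $t\ge s_0$, the difference $D_i$ has the sign of $\Delta_i-a$, and

$$
f_{\rm mn}|\Delta_i-a|\le|D_i|\le f_{\rm mx}|\Delta_i-a|.\tag{5}
$$

By (4), $E_i$ has the same sign or vanishes. The mean value theorem gives $\dot D_i=-g_i(t)\,[V_i(t-a)-\tilde V_i(t)]$ with $\gamma\le g_i\le\Gamma$. Inserting (3), we obtain, except at isolated times,

$$
\boxed{\;\dot D_i+g_iD_i=g_i\Big[\theta_iE_i(t)+\sum_j|\varepsilon_{ij}|\,E_j(t-\tau_{ij})\Big].\;}\tag{6}
$$

This equation is exact. It says that a copy which is ahead has absorbed at least as many resets and pulses, and that these only speed up its charging.

Stability follows from the signs in (6). Suppose that, for all $i$, we have $D_i(s)>0$ and $E_i\ge0$ on $[s-\tau,s]$. Up to the first zero of any $D_i$ the right-hand side is nonnegative, so $D_i(t)\ge e^{-\Gamma(t-s)}D_i(s)>0$. Hence there is no such zero. The same holds with all signs reversed.

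At $s=s_0$ these hypotheses hold for $a$ just below $\Delta_{\rm mn}$, and the reversed ones hold for $a$ just above $\Delta_{\rm mx}$. Thus all lags remain in $[\Delta_{\rm mn},\Delta_{\rm mx}]$.

For $s\ge s_0+\tau$, let $I(s)$ be the smallest closed interval containing all lags during $[s-\tau,s]$. For earlier $s$, put $I(s)=[\Delta_{\rm mn},\Delta_{\rm mx}]$. The same argument, with $a$ just outside $I(s)$, shows that $I(s)$ contains all later lags. So these intervals are nested, and their length $w(s)$ never increases.

The interval $I(\tilde t_p)$ contains the shift $\tilde t_p-t_p$ and the shifts of all pending receptions. The waiting times for receptions therefore differ by at most $w(\tilde t_p)$. Since $\tilde K_i(\tilde t_p)=K_i(t_p)$, we also have

$$
|\tilde V_i(\tilde t_p)-V_i(t_p)|=\big|Q_i\big(\tilde t_p-\Delta_i(\tilde t_p)\big)-Q_i(t_p)\big|\le f_{\rm mx}\,w(\tilde t_p).
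$$

Together these give

$$
\|\tilde\sigma_p-\sigma_p\|\le\frac{f_{\rm mx}}{f_{\rm mn}}\,w(\tilde t_p),\tag{7}
$$

which proves (i).

For exponential decay, fix $s\ge s_0+\tau$ and let $a$ be either endpoint of $I(s)$. From time $s-\tau$ on, all $D_i$ and $E_i$ then have one common weak sign. For $t\ge s$, Eq. (6) shows that $Z_i=e^{\Gamma t}|D_i|$ satisfies

$$
\dot Z_i\ge\gamma\,e^{\Gamma t}\sum_j|\varepsilon_{ij}|\,|E_j(t-\tau_{ij})|\ge0.\tag{8}
$$

Take a connection $j\to i$ and a time $t\ge s$. By activity, (4) and $w_0\le T$, the leading copy of neuron $j$ fires at some $t'\in[t,t+2T]$. The trailing copy then still lacks the charge $|D_j(t')|$, so it needs at least the time $u=|D_j(t')|/f_{\rm mx}$ to send the same spike. Thus $|E_j|\ge1$ on $[t',t'+u)$, and $u\le T$ by (5). Integrating (8) over this interval, delayed by $\tau_{ij}$, yields

$$
Z_i(t+R)\ge\gamma|\varepsilon_{ij}|\,e^{\Gamma t'}u\ge b\,Z_j(t')\ge b\,Z_j(t).\tag{9}
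$$

Here $R=3T+\tau$, and $b>0$ is the minimum of $1$ and all nonzero $\gamma|\varepsilon_{ij}|/f_{\rm mx}$.

Let neuron $l$ reach every neuron in at most $r$ steps, and put $L=rR+\tau$. By (8) and (9), $Z_i(t)\ge b^rZ_l(s)$ for all $i$ and all $t\ge s+rR$. With (5), this gives, throughout $[s+L-\tau,s+L]$,

$$
|\Delta_i(t)-a|\ge c\,|\Delta_l(s)-a|,\qquad c=\frac{f_{\rm mn}}{f_{\rm mx}}\,b^re^{-\Gamma L}\in(0,1).
$$

Each endpoint of $I(s)$ thus moves inward by at least $c$ times its distance from $\Delta_l(s)$. The two distances add up to $w(s)$, so

$$
w(s+L)\le(1-c)\,w(s).\tag{10}
$$

The nested intervals therefore shrink exponentially. Let the integer $B$ bound the number of reference events in any closed unit time interval. Then $\tilde t_p-s_0\ge(p-n)/B-1-T$, and (7) and (10) give (2) with $q=(1-c)^{1/(BL)}$. This proves (ii).

It remains to decide when the order of events is kept. Following Ref. [4], let the *margin* $\mu^{(p)}$ be the gap between the two earliest scheduled times during $(t_p,t_{p+1})$. It is positive on a generic trajectory. The first event after $s_0$ is unchanged if $w_0<\mu^{(n)}$. For $p>n$, event $p+1$ is unchanged if $2\|\tilde\sigma_p-\sigma_p\|<\mu^{(p)}$. By induction on $p$, the order is kept forever whenever

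$$
2Cw_0<\rho_n:=\inf_{p\ge n}\,q^{\,n-p}\mu^{(p)}.\tag{11}
$$

For networks that are not rooted, we use (i) and read (11) with $q=1$. On a periodic orbit the margins take finitely many positive values, so $\rho_n>0$. This proves the next statement.

**(iii)** *For any connectivity, every generic active periodic orbit is stable. In a rooted network it is exponentially stable, up to a time shift.*

For irregular trajectories, Ref. [4] assumes that the margins are independent and exponentially distributed with rate $\nu$. We need only the consequence

$$
\Pr\big(\mu^{(p)}\le x\big)\le\nu x\qquad\text{for all }p\text{ and all }x>0.\tag{12}
$$

Like the Poisson assumption, this is a hypothesis, and we do not derive it from (1).

**(iv)** *In a rooted network, let a random ensemble of generic active trajectories satisfy (12). Then almost every trajectory keeps its order of events under all sufficiently small perturbations, and so is exponentially stable up to a time shift. Almost every trajectory also converges to a generic, stable periodic orbit.*

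For fixed $q<1$, a union bound gives

$$
\Pr(\rho_n<x)\le\sum_{k\ge0}\nu xq^k=\frac{\nu x}{1-q}\qquad\text{for every }n.
$$

The same bound then holds for the probability that $\rho_n<x$ for all large $n$. Letting $x\to0$, we find that almost surely

$$
\rho_n>0\ \text{ for all }n,\qquad\limsup_{n\to\infty}\rho_n>0.\tag{13}
$$

This holds simultaneously for all rational $q\in(0,1)$. Since (2) stays true when $q$ is increased, each trajectory may use a rational value of its own. The first part of (13), together with (11), proves the stability claim.

The second part forces convergence to a periodic orbit. The argument makes precise the recurrence idea of Ref. [4]; see Ref. [13] for related results on piecewise contractions. We have $\rho_{n+1}\ge q\rho_n$, and among any $B$ consecutive gaps between events one exceeds $1/B$. Hence there are $x>0$ and infinitely many $n$ with both $\rho_n\ge x$ and $t_{n+1}-t_n>1/B$. At the midpoints of these gaps, (11) holds for all perturbations with

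$$
h=\min\{T/2,\;1/(2B),\;x/(4C)\}.
$$

The waiting times and the number of spikes in transit are bounded. So two of these midpoints, $s<s'$, have the same pattern of spikes in transit and pending receptions, with waiting times differing by less than $h$. The trajectory after $s'$, translated back to $s$, is then an order-preserving perturbation of the trajectory after $s$.

Let $P$ be the number of events between $s$ and $s'$. The order of events after $s$ has period $P$, and (2) gives $\|\sigma_{p+P}-\sigma_p\|=O(q^p)$. Therefore $\sigma_{p+kP}$ converges as $k\to\infty$, to a limit $\sigma_p^*=\sigma_{p+P}^*$.

Each $n$ with $\rho_n\ge x$ starts a run of $P$ margins of size at least $xq^P$, so every $\sigma_p^*$ has a positive margin. At such a state the passage to the next event is continuous, and thus carries $\sigma_p^*$ to $\sigma_{p+1}^*$. The limits form a generic periodic orbit on which every neuron fires. It is stable by (iii), which completes the proof of (iv).

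In summary, the stability theorem of Ref. [4] follows from the single equation (6). For generic active trajectories and order-preserving perturbations, the sign of its sources confines the lags. In rooted networks, one spike per connection along a path makes them contract. The order is kept near generic active periodic orbits and, in rooted networks satisfying (12), near almost every trajectory of the ensemble.

More generally, the margins need not be independent. Indeed, (iv) shows that they are eventually bounded away from zero, in agreement with the saturation seen in the simulations of Ref. [4]. Some connectivity assumption is necessary for periodicity, as two uncoupled neurons with incommensurate periods show. Which networks and ensembles satisfy (12), and how long their irregular transients last, are questions that the present argument does not answer.

---

[1] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996); N. Brunel, J. Comput. Neurosci. **8**, 183 (2000).

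[2] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002).

[3] R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

[4] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008); arXiv:0705.3214.

[5] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Front. Comput. Neurosci. **3**, 13 (2009).

[6] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[7] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 154105 (2002); M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

[8] R.-M. Memmesheimer and M. Timme, Discrete Contin. Dyn. Syst. **28**, 1555 (2010).

[9] H. L. Smith, *Monotone Dynamical Systems* (American Mathematical Society, Providence, 1995).

[10] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, IEEE Trans. Autom. Control **31**, 803 (1986); L. Moreau, arXiv:math/0409010.

[11] W. Gerstner and W. M. Kistler, *Spiking Neuron Models* (Cambridge University Press, 2002).

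[12] D. Bhattacharya, arXiv:2612.15302.

[13] E. Catsigeras and P. Guiraud, arXiv:1011.1525.
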